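# Reversals of the Long Tail in Sequential Pattern Sampling with Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential pattern sampling avoids the long tail of rare patterns by bounding the norm of the drawn patterns or by applying an exponential decay. This remedy rests on the expectation that a tighter constraint yields more frequent patterns. We show that this expectation can fail completely, and we determine how often. With only four sequences, the sample can pass from almost entirely rare patterns to almost entirely frequent ones $\Omega(\sqrt M)$ times while the maximum norm increases up to $M$. With two sequences that are equal up to a renaming of items, it can do so $\Omega(\sqrt{M/\log M})$ times. Our main theorem is the matching upper bound. For every dataset of at most $2^{M/\log M}$ sequences of itemsets and every anti-monotone notion of "head", the increases in the probability of the head sum to $O(\sqrt M)$. In contrast, for $m$ transactions they sum to at most $\ln m$, whatever $M$. The proof partitions the distinct subsequences of any sequence into products of chains in which a constant fraction of the norm budget is typically free. We derive corresponding bounds for exponential decays.

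**Keywords:** Pattern Sampling, Sequential Data, Long Tail, Subsequence Order

## 1. Introduction

Pattern sampling draws patterns with a probability proportional to an interestingness measure [1, 2]. Diop, Diop, Giacometti, Li and Soulet [3] brought it to sequential data. They observed that sampling by frequency alone returns long patterns that occur only once, and they introduced norm-based utilities to move the sample from this *long tail* to the *head*. Their experiments show frequencies rising as the maximum norm or the decay parameter is lowered.

Is this a law? Frequency is anti-monotone, so each pattern is at most as frequent as its subsequences. However, deleting items from a uniformly drawn distinct subsequence does not give a uniformly drawn shorter one. For the dataset $\{\langle aaacaaa\rangle,\langle aaadaaa\rangle\}$, a drawn pattern occurs in both sequences with probability $6/19$ when the maximum norm is 5, and with the larger probability $7/22$ when it is 6. We call such an increase a *reversal*. This paper asks how large and how numerous reversals can be.

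The main contributions of the paper are as follows:

- We prove that, for any dataset of $m\ge3$ sequences of itemsets, the reversals up to norm $M$ sum to $O(\sqrt M+\sqrt{\log m\log\log m})$. For sequences of items that are equal up to renaming, the reversal at each norm $k$ is $O(1/\sqrt k)$.
- We show that the order $\sqrt M$ is attained with four sequences, by reversals that move almost the whole sample between the tail and the head. Up to a factor $\sqrt{\log M}$, it is attained with two sequences that are equal up to renaming.
- We identify repeated items as the cause. If no item occurs twice in a sequence, the reversals sum to at most $\ln m$, and they vanish when the sequences also have equal norms.

Section 2 reviews related work and Section 3 states the problem. Section 4 proves the upper bounds and Section 5 builds the worst-case datasets. Section 6 discusses decays and limits, and Section 7 concludes.

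## 2. Related Work

### 2.1. Sampling with norm-based utilities

The two-step procedure of Boley et al. [2] draws a transaction and then one of its patterns. The method of [3] extends it to sequences, using first occurrences and the counting formulas of Egho et al. [4]. Norm-based utilities were later carried over to data streams [5]. These works prove that the sample follows the requested distribution, and the effect of the utility on the long tail is assessed experimentally. To our knowledge, no earlier work bounds reversals. Our results concern the distribution itself, so they apply to every exact sampler.

### 2.2. The order on subsequences

A graded poset has the *normalized matching property* if the proportion of a rank occupied by a down-set never increases with the rank. This is the absence of reversals for exact norms. Products of chains have this property [6, 7], as does the poset of all words of bounded length [8]. The subsequences of one given word need not: in $\langle aacaa\rangle$, the patterns avoiding $c$ fill $1/4$ of rank 3 and $1/3$ of rank 4.

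Chase [9] proved that the numbers of distinct subsequences of a word, counted by length, are log-concave (see Vatter [10] for a short proof). This fails for itemsets, since the counts for $\langle(ab)(ab)\rangle$ begin with $1,2,5$. The closest coupling result we know is due to Zhang and Zhang [11]. For monotone integer compositions, they couple uniform subwords under consecutive weight bounds so that weight and length increase. We consider all sequences of itemsets and all anti-monotone events, for which exact monotonicity is false.

## 3. Problem Statement

### 3.1. Basic definitions

We use the notation of [3]. A sequence $s=\langle X_1\dots X_n\rangle$ is a list of non-empty itemsets, with norm $\|s\|=\sum|X_i|$. It is an *item sequence* if every $X_i$ is a singleton. We write $t\sqsubseteq s$ if the itemsets of $t$ are contained, in order, in itemsets at distinct positions of $s$. The set of distinct subsequences of $s$, including the empty one, is $\phi(s)$, and $\Phi_{\le k}(s)$ counts those of norm at most $k$. Concatenation is denoted by $\circ$.

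A dataset $\mathcal S$ is a multiset of $m\ge1$ sequences, and $\mathit{freq}(t)$ is the number of them that contain $t$. Let $W_k=\sum_{s\in\mathcal S}\Phi_{\le k}(s)$. The maximum norm $k$ and the decay $\alpha\in(0,1)$ define the distributions
$$\pi_k(t)=\frac{\mathit{freq}(t)\,\mathbf 1[\|t\|\le k]}{W_k},\qquad \pi^\alpha(t)\propto \mathit{freq}(t)\,\alpha^{\|t\|}.$$

### 3.2. Heads and reversals

**Definition 1 (Head).** A head is a set $H$ of patterns such that $t\sqsubseteq t'$ and $t'\in H$ imply $t\in H$. The main example is $H_\sigma=\{t:\mathit{freq}(t)\ge\sigma\}$.

**Definition 2 (Reversal).** The reversal at norm $k$ and the total reversal up to $M$ are
$$\varepsilon_k=\max_{H\text{ head}}\big(\pi_{k+1}(H)-\pi_k(H)\big),\qquad R_M=\sum_{k<M}\varepsilon_k .$$

Note that $\varepsilon_k\ge0$ and $\varepsilon_0=0$. A head can gain probability $\eta$ on at most $R_M/\eta$ non-overlapping intervals of $[0..M]$. Our problem is the following:

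> *How large can the total reversal $R_M$ of a sequential dataset be?*

Throughout, $C,C_0,C_1,\dots$ are absolute constants.

## 4. Bounding Reversals With a Partition Into Boxes

### 4.1. Overview of the approach

**Theorem 1 (Total reversal).** Let $\mathcal S$ be a dataset of $m$ sequences of itemsets and let $\Lambda=\ln(2m)$. For every $M\ge1$,
$$R_M\le C\Big(\sqrt M+\sqrt{\Lambda\ln(2+\Lambda)}\Big).$$
If $\mathcal S$ consists of item sequences that are equal up to a renaming of items, then $\varepsilon_k\le C/\sqrt k$ for every $k\ge1$.

Section 4.2 introduces boxes, inside which no reversal occurs. Section 4.3 partitions $\phi(s)$ into boxes, and Section 4.4 shows that a typical box leaves much of the norm budget free. Section 4.5 deduces that the distribution of the drawn box changes slowly with the maximum norm.

### 4.2. Sampling within a box

**Definition 3 (Box).** A box is a set $B$ of patterns $t_x$, indexed bijectively by $x\in[0..b_1]\times\dots\times[0..b_p]$, such that $\|t_x\|=\|t_0\|+\sum x_i$, and $t_x\sqsubseteq t_y$ whenever $x\le y$ coordinatewise. Its *base* is $\|t_0\|$. The number of its patterns of norm at most $k$ is $N_k(B)$.

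**Property 1 (Boxes).** Let $B$ be a box of base $k-j$, where $j\ge0$.

1. For every head $H$, the proportion of $H$ among the patterns of $B$ of norm at most $k+1$ is no larger than among those of norm at most $k$.
2. $N_{k-1}(B)\,N_{k+1}(B)\ge\frac{j-1}{j+1}N_k(B)^2$.

*Proof.* Add a coordinate $x_0$ for the unused budget, with $b_0=\infty$. The patterns of norm at most $k$ then correspond to the set $Q_j$ of vectors with sum $j$. After truncating $x_0$ at $j+1$, the first claim is the normalized matching property of products of chains [6, 7].

The second claim is trivial for $j=0$. For $j\ge1$, let $A_j=|Q_j|$ and $V(x)=\sum_{i:\,x_i<b_i}(x_i+1)$. Double counting gives $\sum_{x\in Q_{j-1}}V(x)=jA_j$. Draw $y$ uniformly in $Q_j$, choose $i$ with probability $y_i/j$, and obtain $x$ by decreasing $y_i$ by one. Then $x$ has probability $V(x)/(jA_j)$. By Cauchy–Schwarz and the same double counting,
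$$\mathbb E\,V(x)\ge jA_j/A_{j-1},\qquad \mathbb E\,V(y)=(j+1)A_{j+1}/A_j.$$
The difference $V(x)-V(y)$ equals $b_i$ if $y_i=b_i$, and $-1$ otherwise. Hence
$$\mathbb E[V(x)-V(y)]=-1+\frac1j\sum_{i\ge1}b_i(b_i+1)\Pr[y_i=b_i].$$
For $i\ge1$, the law of $y_i$ is non-increasing, because a unit can always be moved to $y_0$. So the $i$-th term of the sum is at most $2\,\mathbb E\,y_i$, and the whole expression is at most 1. Therefore
$$(j+1)A_{j+1}/A_j\ \ge\ jA_j/A_{j-1}-1\ \ge\ (j-1)A_j/A_{j-1}.\qquad\square$$

Suppose that $\phi(s)$ is partitioned into boxes for each $s\in\mathcal S$, the boxes of different members of $\mathcal S$ being kept distinct. Drawing from $\pi_k$ amounts to drawing a box with probability $P_k(B)=N_k(B)/W_k$, and then a uniform pattern of norm at most $k$ in it. By the first claim of Property 1,
$$\varepsilon_k\le\tau_k:=\sum_B\big(P_{k+1}(B)-P_k(B)\big)_+ . \tag{1}$$
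This already settles the case of transactions.

**Property 2 (Data without repetition).** If no item occurs twice in the same sequence, then $R_M\le\ln m$. If moreover all sequences have the same norm, then $R_M=0$.

*Proof.* Each $\phi(s)$ is one box, of which $\beta_k(\|s\|)$ patterns have norm at most $k$, where $\beta_k(n)=\sum_{j\le k}\binom nj$. With equal norms, $P_k$ does not depend on $k$. In general, $\beta_k(n+1)/\beta_k(n)=1+\beta_{k-1}(n)/\beta_k(n)$ is non-decreasing in $k$, since partial sums of a log-concave sequence are log-concave. So $P_{k+1}/P_k$ takes its maximum $\kappa_k\ge1$ at the box $B^*$ of a sequence of largest norm. Thus $\tau_k\le1-1/\kappa_k\le\ln\kappa_k$, and these bounds sum to $\ln(P_M(B^*)/P_0(B^*))\le\ln m$. □

### 4.3. Partitioning the distinct subsequences

Fix $s=\langle X_1\dots X_n\rangle$ and an order on the items. A *cell* is a pair $(j,c)$ with $c\in X_j$, and cells are ordered lexicographically. As in [3], we identify each $t\in\phi(s)$ with its first occurrence, the set of cells obtained by placing each itemset of $t$ as early as possible.

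The positions of $s$ are divided into *blocks*. Each maximal run of equal singletons is a block, and each other itemset is a block by itself. A first occurrence uses an initial interval of every block that it meets.

**Definition 4 (Step and state).** The *steps* of $t$ are its successive restrictions to the blocks that it meets. The *leading cells* of a step are those at the first position of its block. A step is *full* if it uses the last position of its block.

The *state* after a step is $(z,a)$, where $z$ is the last position of its block, and $a$ is the item of the block if the step is not full and a dummy symbol otherwise. The initial state has $z=0$ and $a$ dummy. The *own state* of a step is the state just before it.

The possible continuations from the state $(z,a)$ are exactly the subsequences of $\langle X_{z+1}\dots X_n\rangle$ that do not begin with the itemset $\{a\}$.

**Definition 5 (Fresh cell).** A cell $(j,c)$ is *fresh* for the state $(z,a)$ if $j>z$, $c\ne a$, and $c\notin X_{z+1}\cup\dots\cup X_{j-1}$. A step is fresh for a state if all its leading cells are. A leading cell is *stale* if it is not fresh for the own state of its step.

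Each item other than $a$ that occurs after $z$ has exactly one fresh cell, and this cell is at the first position of a block. For a set $Y$ of such items, $\mathrm{fr}(Y)$ denotes the pattern formed by their fresh cells.

We cut the steps of $t$ into *phrases*, from left to right. A phrase starting in state $\omega$ runs up to and including the first step that is not fresh for $\omega$, called its *closing step*. The last phrase may have no closing step. If the phrase has steps fresh for $\omega$, its *pivot* is their largest leading cell. The closing step and the step containing the pivot are the *kept* steps. The phrase has the following coordinates.

- **(A)** Each cell fresh for $\omega$ and smaller than the pivot gives a coordinate. In a block of $b$ singletons, it is the number of positions used, in $[0..b]$. In any other block, it is the indicator that the cell is used.
- **(B)** List the cells at the first position of the closing step that are fresh for its own state, putting those fresh for $\omega$ first. If the step uses any of them, each cell listed before the last used one gives an indicator coordinate.
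- **(C)** Each kept step that is not full, in a block of length $b$, gives a coordinate in $[0..b-2]$: the number of its positions after the first.

The cells of $t$ counted by coordinates are *free*, and the others are *frozen*.

**Example 1.** Let $s=\langle a\,b\,c\,a\,a\,a\,(bc)\rangle$ and $t=\langle a\,c\,a\,a\,(bc)\rangle$. The first phrase has the steps $a$, $c$ and $aa$, with pivot $(3,c)$ and closing step $aa$. The second phrase is $(bc)$. Varying the coordinates gives the 16 patterns $\langle a^{x_1}b^{x_2}c\,a^{1+x_3}(b^{x_4}c)\rangle$ with $x_i\in\{0,1\}$, which form a box of base 3.

**Property 3 (Partition).** Changing the coordinates of $t$ arbitrarily within their ranges gives a first occurrence with the same frozen cells and the same coordinate system. Consequently, $\phi(s)$ is partitioned into boxes, and the base of the box of $t$ is the number of frozen cells of $t$.

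*Proof.* We proceed phrase by phrase, assuming that the starting state $\omega$ is unchanged.

After the change, every leading cell up to the pivot is fresh for $\omega$. Its item does not occur between the start of the phrase and its position, so its itemset cannot be placed earlier. Non-leading cells immediately follow a used position. This part is therefore a valid first occurrence with the same pivot. By (C), the step of the pivot is full if and only if it was before. So the own state of the closing step is unchanged.

The leading itemset of the closing step either is unchanged or retains a cell fresh for its own state, so it is placed at the same position. It remains non-fresh for $\omega$. Indeed, if the last used cell in the list of (B) is not fresh for $\omega$, that cell is frozen. Otherwise, all the used cells of the list (if any) are fresh for $\omega$, so the step has a stale cell that is not, and stale cells are frozen. The last used cell of the list is unchanged, and (C) preserves fullness. Hence the phrase ends in the same state and has the same coordinates.

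Finally, increasing a coordinate by one adds one cell. □

### 4.4. Counting the free cells

Let $t$ be uniform among the subsequences of $s$ of norm at most $k$. Given its first steps and the existence of another, the continuation is uniform on a set $\mathcal C$. If the state is $(z,a)$ and the remaining budget is $\ell$, this set consists of the non-empty subsequences of $\langle X_{z+1}\dots X_n\rangle$ of norm at most $\ell$ that do not begin with $\{a\}$.

Call a step *long* if it is full and its block has length at least 3. Gather the phrases into consecutive *groups* of 16, the last group being possibly smaller. A group is *successful* if it contains a free cell, contains a long step, or is the last group.

**Property 4 (Local estimates).** There are absolute constants $C_0$ and $\gamma>0$ such that the following holds under this conditioning.

1. The number $h$ of stale cells of the next step satisfies $\mathbb E\,h^2\le C_0$.
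2. Given also that the next step lies in a particular block of length $b\ge3$, let $p_x$ be the probability that it uses $x$ positions. Then $p_b\le2p_x$ for $1\le x<b$.
3. If the next step starts a group, this group is successful with probability at least $\gamma$.

*Proof.* (1) Let $\langle Z\rangle\circ v\in\mathcal C$, where $Z$ has $h\ge2$ stale cells. Choose $h-1$ of their items, all different from $a$. These items have fresh cells before the position of $Z$. For each non-empty subset $Y$ of them, $\mathrm{fr}(Y)\circ\langle Z\setminus Y\rangle\circ v$ belongs to $\mathcal C$. This pattern and the number $|Y|$ determine $Y$, $Z$ and $v$. So the value $h$ has probability at most $(h-1)/(2^{h-1}-1)$.

(2) Let $c$ be the item of the block. Let $N(j)$ count the subsequences of norm at most $j$ of the part of $s$ after the block, and let $N'(j)$ count those that do not begin with $\{c\}$. Then $p_b$ is proportional to $N(\ell-b)$, and $p_x$ to $N'(\ell-x)$. The itemset following the block, if there is one, contains an item $c'\ne c$. Replacing an initial $\{c\}$ by $\{c'\}$ shows that $N\le2N'$. The claim follows because $N'$ is non-decreasing.

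(3) Consider a continuation whose first group is unsuccessful. It has at least 16 steps, so we can write it as $u\circ v$, where $u$ has 16 itemsets. The group has no free cell, so each of its steps has at most one leading cell that is not stale. Thus $\|u\|\le16+h_1+\dots+h_{16}$, where $h_i$ counts the stale cells of the $i$-th step.

By (1) and Markov's inequality, at least half of $\mathcal C$ satisfies $h_1+\dots+h_{16}\le32C_0$. It therefore suffices to map the unsuccessful continuations satisfying this bound to successful ones, with a bounded number of preimages. We replace $u$ by a pattern $u'$ that has no larger norm, ends no later, and does not begin with $\{a\}$. This ensures $u'\circ v\in\mathcal C$.

Fix an item $c_1\ne a$ of $X_{z+1}$. Let $A$ be the set of items of $u$ other than $a$, which is non-empty.

*Case $A\ne\{c_1\}$.* Take $u'=\mathrm{fr}(A')$, where $A'=A$ if $|A|\ge2$ and $A'=A\cup\{c_1\}$ otherwise. The first phrase of $u'\circ v$ has two leading cells in steps fresh for its starting state, and the smaller one is free.

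*Case $A=\{c_1\}$.* Take $u'=\langle X'_{z+1}\dots X'_{z+8}\rangle$, where $X'_j$ is $X_j$ if this is a singleton, and consists of its two smallest items otherwise. Consider the first four blocks after $z$.

- If one of them has length at least 3, then $u'$ uses at least two positions of the first such block. That step is long or has a free cell.
- Otherwise the first four steps are full. If the second, third or fourth block is not made of singletons, its step has two cells fresh for its own state. One of them is free, by (B) if the step is closing and by (A) if it is not.
- Otherwise these three blocks are made of singletons. If the first two steps are fresh for $(z,a)$, then (A) gives a free cell. If not, the first phrase closes at the first or second step. The next two steps have different items and are fresh for the starting state of the second phrase, so (A) again gives a free cell.

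In both cases the group is successful. The image, the case and the number $\|u'\|$ determine $u'$ and $v$. Then $u$ is a list of 16 itemsets over the known set $A'\cup\{a\}$ or $\{c_1,a\}$, which has bounded size. Since $\|u'\|$ is also bounded, so is the number of preimages. □

**Property 5 (Free budget).** Let $k\ge1$, and let $J$ be $k$ minus the base of the box of $t$. Then $\mathbb E[1/(J+1)]\le C_1/k$.

*Proof.* Let $\mathit{free}$ and $\mathit{stale}$ be the numbers of free and stale cells of $t$, and let $\mathit{long}$ be the total norm of its long steps. Let $n_s$ and $n_g$ be its numbers of steps and groups. A kept step that is not long has at most two frozen cells besides its stale ones, and a step that is not kept is entirely free. Hence
$$\|t\|\le \mathit{free}+\mathit{stale}+\mathit{long}+2n_s,\qquad n_s\le \mathit{free}+32n_g. \tag{2}$$

We use the following fact three times. If adapted increments $\xi_i$ have non-positive conditional means, then $\mathbb E(\sum\xi_i)_+^2\le\sum\mathbb E\,\xi_i^2$. Indeed, centering the increments increases the sum and makes them orthogonal. Below, the increment of a step or group that does not exist is zero.

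First, give each step the increment $h-C_0$. By Property 4(1), the sum $\Xi_1$ satisfies $\mathbb E(\Xi_1)_+^2=O(k)$, and $\mathit{stale}=C_0n_s+\Xi_1$.

Second, give a step using $x$ positions of a block of length $b\ge3$ the increment
$$\xi=b\,\mathbf 1[x=b]-6\cdot\mathbf 1[2\le x<b],$$
and give the other steps the increment zero. By Property 4(2), conditionally on the past and on the block, $\mathbb E\,\xi\le p_b(b-3(b-2))\le0$ and $\mathbb E\,x\ge p_bb^2/4$. Thus $\mathbb E\,\xi^2\le b^2p_b+36\le40\,\mathbb E\,x$, and the sum $\Xi_2$ satisfies $\mathbb E(\Xi_2)_+^2\le40k$. Every step with $2\le x<b$ has a free cell, so $\mathit{long}\le6\,\mathit{free}+\Xi_2$.

Third, give each group the increment $\gamma-\mathbf 1[\text{successful}]$. By Property 4(3), the sum $\Xi_3$ satisfies $\mathbb E(\Xi_3)_+^2\le k$. Moreover, $\gamma n_g\le \mathit{free}+\mathit{long}+1+\Xi_3$.

Substituting in (2) gives $\|t\|\le C_2(\mathit{free}+1+\Xi)$, where $C_2\ge1$, $\Xi=\sum_i(\Xi_i)_+$ and $\mathbb E\,\Xi^2=O(k)$. Since $J=k-\|t\|+\mathit{free}$, we obtain $k\le C_2(J+1+\Xi)$. Hence $J+1\ge k/(2C_2)$ unless $\Xi>k/(2C_2)$, which has probability $O(1/k)$ by Chebyshev's inequality. □

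### 4.5. Theoretical analysis of reversals

The next property bounds a reversal using only the normalizing constants. Let $\Delta_k=\ln(W_{k-1}W_{k+1}/W_k^2)$.

**Property 6 (Reversal and curvature).** For every dataset and every $k\ge1$, we have $\varepsilon_k^2\le\Delta_k+C_3/k$.

*Proof.* Use the boxes of Property 3, and let $\mathcal A=\sum_B(P_{k-1}(B)P_k(B)P_{k+1}(B))^{1/3}$. For $x,y,w\ge0$,
$$(xyw)^{1/3}\le\frac{x+2\sqrt{yw}}3=\frac{x+y+w}3-\frac{(\sqrt y-\sqrt w)^2}3.$$
Cauchy–Schwarz gives $\tau_k^2\le\sum_B(\sqrt{P_k(B)}-\sqrt{P_{k+1}(B)})^2$. With (1), it follows that $\mathcal A\le1-\tau_k^2/3\le \exp(-\varepsilon_k^2/3)$.

On the other hand, Property 1(2) and Property 5, averaged over the sequences, give
$$\mathcal A=e^{-\Delta_k/3}\sum_{B:\,N_k(B)>0}P_k(B)\left(\frac{N_{k-1}(B)N_{k+1}(B)}{N_k(B)^2}\right)^{1/3}\ge e^{-\Delta_k/3}\,\mathbb E\Big[1-\frac2{J+1}\Big]\ge e^{-\Delta_k/3}\Big(1-\frac{2C_1}k\Big).$$
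For $k\ge4C_1$, taking logarithms yields $\varepsilon_k^2\le\Delta_k+12C_1/k$.

For the finitely many smaller $k$, it suffices to bound $\Delta_k$ from below by a constant. If $s$ has $q$ distinct items, then
$$\Big(\frac{q+1}{j+1}\Big)^j\le\sum_{i\le j}\binom qi\le\Phi_{\le j}(s)\le(2q+2)^j.$$
So $\Phi_{\le k-1}(s)\Phi_{\le k+1}(s)\ge(2k+4)^{-2k}\Phi_{\le k}(s)^2$. By Cauchy–Schwarz, the same inequality holds for $W_{k-1}$, $W_{k+1}$ and $W_k$. □

*Proof of Theorem 1.* A pattern of norm at most $2K$ can be cut into two patterns of norm at most $K$. It is recovered from them and one bit, which tells whether the cut splits an itemset. Hence $W_{2K}\le2W_K^2$.

Multiply the inequality of Property 6 by $\min(k,2K-k)$ and sum over $0<k<2K$. The terms $\Delta_k$ telescope, and $W_0=m$, so
$$\sum_{k=1}^Kk\,\varepsilon_k^2\le\ln\frac{W_0W_{2K}}{W_K^2}+2C_3K\le\Lambda+2C_3K. \tag{3}$$
Let $K_0=\lceil\Lambda\rceil$. By (3) and Cauchy–Schwarz,
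$$\sum_{k\le K_0}\varepsilon_k\le\sqrt{(\Lambda+2C_3K_0)(1+\ln K_0)},\qquad \sum_{K<k\le2K}\varepsilon_k\le\sqrt{\Lambda+4C_3K}.$$
Summing the second bound over the values $K=2^iK_0<M$ gives $O(\sqrt M)$, which proves the first claim.

For the second claim, $W_k=m\,\Phi_{\le k}(s)$ for one item sequence $s$. By Chase's theorem [9], these are partial sums of a log-concave sequence. Hence $\Delta_k\le0$, and Property 6 concludes. □

## 5. Study of Worst-Case Datasets

Fix $0<\delta<1/2$. We say that a head $H$ *swings $r$ times below $M$* if there are integers $M_1<\dots<M_{2r}\le M$ such that $\pi_{M_i}(H)\le\delta$ for odd $i$ and $\pi_{M_i}(H)\ge1-\delta$ for even $i$. This implies $R_M\ge(1-2\delta)r$.

**Theorem 2 (Repeated reversals).** There is a constant $C_\delta$ such that, for every $r\ge2$, the following datasets of item sequences exist.

- **(a)** For every even $m\ge4$, a dataset of $m$ sequences in which $H_{m/2}$ swings $r$ times below $C_\delta r^2$. Every non-empty pattern that occurs has frequency 1 or $m/2$.
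- **(b)** For every $m\ge2$, a dataset of $m$ sequences, equal up to renaming, in which $H_m$ swings $r$ times below $C_\delta r^2\ln r$. Every pattern that occurs has frequency 1 or $m$.
- **(c)** A dataset of one sequence in which some head swings $r$ times below $C_\delta r^2$.

In each case, $\pi^\alpha(H)$ alternates in the same way along $2r$ increasing decays $\alpha<1/2$.

By (c) and Theorem 1, the largest possible $R_M$ is $\Theta(\sqrt M)$ for every fixed $m$, and the bound $\varepsilon_k=O(1/\sqrt k)$ has the right order. In (b), the first step of the sampler of [3] is uniform for every norm-based utility, so the reversals come entirely from drawing distinct subsequences.

### 5.1. From exponential decays to norm constraints

Let $K_\alpha$ be a random integer with $\Pr[K_\alpha=k]\propto W_k\alpha^k$. Since $\alpha^j=(1-\alpha)\sum_{k\ge j}\alpha^k$,
$$\pi^\alpha=\mathbb E\,\pi_{K_\alpha},\qquad \mathbb E\,K_\alpha=\mathbb E_{\pi^\alpha}\|t\|+\frac\alpha{1-\alpha}. \tag{4}$$
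For $\alpha<\alpha'$, the likelihood ratio of $K_{\alpha'}$ to $K_\alpha$ is increasing. In particular, $K_\alpha$ increases stochastically with $\alpha$.

**Property 7 (Transfer).** Let $\alpha_1<\dots<\alpha_{2r}<1$. Suppose that $\pi^{\alpha_i}(H)\le\delta/10$ for odd $i$ and $\pi^{\alpha_i}(H)\ge1-\delta/10$ for even $i$. Then $H$ swings $r$ times below $4\,\mathbb E\,K_{\alpha_{2r}}$.

*Proof.* Write $K_i=K_{\alpha_i}$. Call $k$ *good for $i$* if $\pi_k(H)$ satisfies the inequality required of $M_i$. By (4) and Markov's inequality, $K_i$ is good for $i$ with probability at least $0.9$. No integer is good for both $i$ and $i+1$, so the laws of $K_i$ and $K_{i+1}$ are at total variation distance at least $0.8$.

As their likelihood ratio is monotone, there is a threshold $\theta_i$ with $\Pr[K_i>\theta_i]\le0.2$ and $\Pr[K_{i+1}\le\theta_i]\le0.2$. Put $\theta_0=-1$ and $\theta_{2r}=\infty$. With probability at least $1-0.1-0.2-0.2-0.25>0$, the integer $K_i$ is good for $i$, lies in $(\theta_{i-1},\theta_i]$, and is at most $4\,\mathbb E\,K_i$. Choose $M_i$ among these values. □

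### 5.2. A separator selected at one decay

Let $U$ consist of $L$ repetitions of a list of $q$ distinct items, and let $c$ be a new item, called a *separator*. Draw $t\sqsubseteq U\circ\langle c\rangle\circ U$ with weight $\alpha^{\|t\|}$. Let $o$ be the odds that $t$ contains $c$. These odds have a sharp peak at $\alpha=1/q$.

**Property 8 (Odds of the separator).** Assume that $\alpha q\le2$ and $L\ge1/\alpha$, and let $d=|q-1/\alpha|$. If $d=0$, then $o\ge L/(2q)$. Otherwise,
$$\frac1d-\frac2{d^2}\ \le\ o\ \le\ \frac1d+8\alpha\ \le\ \frac9d .$$

*Proof.* Let $F_N$ be the total weight of the subsequences of the periodic sequence of length $N$ on these $q$ items. For $N=qL$, we have $o=\alpha F_N^2/F_{2N}$.

We use the classical encoding of a subsequence by the gaps of its first occurrence, which are arbitrary integers of $[1..q]$ with sum at most $N$. Let $T_N$ be the number of independent uniform draws in $[1..q]$ needed for their sum to exceed $N$. With $\lambda=\alpha q$,
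$$F_N=\mathbb E\sum_{k<T_N}\lambda^k,\qquad G_N:=\mathbb E\,\lambda^{T_N}=1+(\lambda-1)F_N .$$
Note that $T_{qL}>L$. Also, $T_{N+N'}$ is stochastically at most the sum of independent copies of $T_N$ and $T_{N'}$. From now on, $N=qL$.

If $d=0$, then $F_N>L$ and $F_{2N}\le2F_N$, which gives the first claim. Otherwise $|\lambda-1|=\alpha d\le1$, and
$$o\,d=(G_N-1)^2/|G_{2N}-1| .$$

If $\lambda<1$, then $0\le G_{2N}\le G_N\le\lambda^L\le e^{-d}$. Hence $1-2/d\le o\,d\le1$.

If $\lambda>1$, then $G_N\ge\lambda^L\ge1+d$. The sum first exceeds $N$ by at most $q$, so $G_NG_{N-q}\le G_{2N}\le G_N^2$. Moreover $G_N\le G_qG_{N-q}$, where $G_q=1+\alpha d(1+\alpha)^q\le1+8\alpha d$. Therefore
$$1-\frac2d\le\frac{(G_N-1)^2}{G_N^2}\le o\,d\le\frac{G_N^2}{G_{2N}}\le1+8\alpha d.\qquad\square$$

### 5.3. Construction of the datasets

*Proof of Theorem 2.* Let $\eta=\delta/10$ and $L_0=\lceil12/\eta\rceil$. Let $D=\lceil20/\sqrt\eta\rceil$ in cases (a) and (c), and $D=\lceil18(1+\ln2r)/\eta\rceil$ in case (b). Put $L=4rDL_0$ and $q_j=D(2r+j)$ for $j\in[1..2r]$.

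Let $U_j$ consist of $L$ repetitions of $q_j$ distinct items, and let $c_j$ be a separator. Different indices use disjoint items. Form $s$ by concatenating the factors $U_j\circ\langle c_j\rangle\circ U_j$ for even $j$ and $U_j\circ U_j$ for odd $j$. Form $s'$ in the same way with the parities exchanged.

Under a decay, the parts of a subsequence in different factors are independent. Take $\alpha=1/q_i$, and let $o_j$ be the odds of $c_j$ in its factor. Property 8 gives $o_i\ge L_0/2$, and for $j\ne i$ it applies with $d=D|i-j|$. We show that the head has probability at most $\eta$ for even $i$, and at least $1-\eta$ for odd $i$.

(a) Take $m/2$ identical copies of $s'$ and $m/2$ renamed copies of $s$. Each renamed copy shares no item with any other sequence. Let $F$ and $F'$ be the total weights of $\phi(s)$ and $\phi(s')$. Then
$$\pi^\alpha(H_{m/2})=\frac{F'+1}{F+F'},\qquad \ln\frac F{F'}=\sum_j(-1)^j\ln(1+o_j).$$
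For $j\ne i$, Property 8 gives $|\ln(1+o_j)-1/d|\le8\alpha+43/d^2$. The main terms $(-1)^j/d$ form an alternating series on each side of $i$. So the terms $j\ne i$ contribute at most
$$\frac2D+\frac8D+\frac{43\cdot10/3}{D^2}<1$$
in absolute value. Hence $F/F'\ge L_0/6$ for even $i$, and $F'/F\ge L_0/6$ for odd $i$. Since $F'\ge1$, the required bounds follow.

(b) Take $m$ copies of $s$, each with its own private separators. A pattern has frequency $m$ if it has no separator, and frequency 1 otherwise. So $\pi^\alpha(H_m)=\prod_{j\text{ even}}(1+o_j)^{-1}$. This is at most $2/L_0$ for even $i$. For odd $i$, it is at least $1-18(1+\ln2r)/D\ge1-\eta$.

(c) For each even $j$, take two copies of $U_j\circ\langle c_j\rangle\circ U_j$ on disjoint items, and concatenate all these factors. Let $H$ be the head of the patterns that contain, for each $j$, at most one of its two separators. For even $i$, we have $\pi^\alpha(H)\le2/(1+o_i)\le4/L_0$. For odd $i$, we have $1-\pi^\alpha(H)\le\sum_jo_j^2\le270/D^2\le\eta$.

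The decays $1/q_{2r}<\dots<1/q_1$ therefore satisfy the hypothesis of Property 7. It remains to bound the mean norm. For any sequence $w$, let $F_w(\alpha)\ge1$ be the total weight of $\phi(w)$. By Jensen's inequality,
$$2^{\mathbb E\|t\|}\le F_w(2\alpha)/F_w(\alpha)\le(1+2\alpha)^{\|w\|},$$
so $\mathbb E\|t\|\le3\alpha\|w\|$. Each of our sequences has at most $2r$ factors, so $\alpha\|w\|\le2r(4L+1)$. By (4), $\mathbb E\,K_\alpha=O(r^2DL_0)$, and Property 7 concludes. □

## 6. Discussions and Possible Extensions

### 6.1. Exponential decay

Theorem 1 also limits the reversals of a decay. Let $\alpha_1<\dots<\alpha_p<1$, and couple the variables of Section 5.1 so that $K_{\alpha_1}\le\dots\le K_{\alpha_p}$. By (4) and Jensen's inequality, every head satisfies
$$\sum_{i<p}\big(\pi^{\alpha_{i+1}}(H)-\pi^{\alpha_i}(H)\big)_+\le\mathbb E\,R_{K_{\alpha_p}}\le C\Big(\sqrt{\mathbb E\,K_{\alpha_p}}+\sqrt{\Lambda\ln(2+\Lambda)}\Big).$$
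For $\alpha_p\le1/2$, the quantity $\mathbb E\,K_{\alpha_p}$ exceeds the mean drawn norm by at most one. For fixed $m$, the worst total reversal is thus of the order of the square root of the mean drawn norm, and Theorem 2 attains this order.

### 6.2. Limits of the results

Our datasets are worst cases. They use periodic sequences over a growing set of items, and they do not contradict the trend measured on benchmarks in [3]. Our constants are also too large to be informative for the norms up to 10 used there.

We do not know whether the logarithm in Theorem 2(b) can be removed, or whether the order $\sqrt M$ can be reached with a bounded number of items. We have not shown that the dependence on $m$ in Theorem 1 is optimal.

## 7. Conclusion

A tighter norm constraint does not always give more frequent patterns. Repeated items can send almost the whole sample back and forth between the head and the tail, so a search that assumes monotonicity in the maximum norm or in the decay has no general guarantee. This instability has an exact order: for a fixed number of sequences, the worst total reversal up to norm $M$ is $\Theta(\sqrt M)$, whereas it stays bounded for transactions. Two directions seem natural:

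- **Other languages:** the upper bound relies on a partition into boxes with a large free budget, and such partitions could be sought for trees or for sequences with gap constraints.
- **Individual norms:** the bound $\varepsilon_k=O(1/\sqrt k)$ uses Chase's theorem. By Property 6, an estimate $\Delta_k=O(1/k)$ would extend it to a single sequence of itemsets.
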